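# Adaptive Discretization Without a Smooth Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of adaptive discretization in reinforcement learning is governed by the zooming dimension, which depends only on the gap $V_h^\star-Q_h^\star$. Existing guarantees nevertheless assume that $Q_h^\star$ itself is Lipschitz. We determine what this stronger assumption buys. If only the gap is Lipschitz, with no regularity of the values, rewards or transitions, a simple algorithm still attains the optimal rate $K^{(z+1)/(z+2)}$ over $K$ episodes, where $z$ is the zooming dimension. It observes only the total reward of each episode. Its bound carries a factor $2^{O(H)}$ in the horizon $H$, and we prove that $2^{\Omega(H)}$ is necessary in a fixed dimension, even when the transitions are known. With finitely many actions and a slower polynomial rate, the best horizon factor is $2^{\tilde\Theta(\sqrt H)}$.

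## 1 Introduction

Adaptive discretization is a standard approach to reinforcement learning (RL) in continuous spaces. The learner keeps a partition of the state-action space and refines it as data arrive. Sinclair, Banerjee and Yu [1], following Cao and Krishnamurthy [2], bound the regret of this approach through the *zooming dimension*. This is the dimension of the set of pairs with a small gap
$$\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a).$$

The gap determines the optimal policy and the zooming dimension, and regret is a sum of gaps. The assumption behind these bounds, however, is that $Q_h^\star$ is Lipschitz. Changing the time at which a reward is paid can destroy this assumption while leaving every gap unchanged.

Advantage updating [9] and A-learning [10, 11] are built on the idea that only differences between actions need to be modeled. We ask whether this idea survives nonparametric exploration: **is a Lipschitz gap enough for zooming, and at what price?**

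### 1.1 Our Contributions

**Informal Theorem.** *Suppose that only the gap is Lipschitz.*

1. *The algorithm AdaGap has regret $2^{O(H)}K^{(z+1)/(z+2)}$, without knowing $z$.*
2. *With a fixed number of actions and states in $[0,1]^d$, the algorithm LookGap has regret $2^{O(\sqrt{H\log H})}K^{(2d+1)/(2d+2)}$.*
3. *In every sufficiently large fixed dimension, the horizon factors in these two bounds must be at least $2^{\Omega(H)}$ and $2^{\Omega(\sqrt H)}$ respectively.*

Thus the gap alone determines the exponent of $K$. Smoothness of $V^\star$ is what makes the dependence on the horizon polynomial.

| Algorithm | Lipschitz function | Actions | Rate | Horizon factor | Necessary factor |
|---|---|---|---|---|---|
| AdaQL [1, 2] | $Q^\star$ | any | $K^{\frac{z+1}{z+2}}$ | $H^{5/2}$ | polynomial |
| AdaGap | gap | any | $K^{\frac{z+1}{z+2}}$ | $2^{O(H)}$ | $2^{\Omega(H)}$ |
| LookGap | gap | finite | $K^{\frac{2d+1}{2d+2}}$ | $2^{O(\sqrt{H\log H})}$ | $2^{\Omega(\sqrt H)}$ |

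*Table 1: Regret bounds, omitting logarithms of $K$ and Lipschitz constants.*

### 1.2 Motivating Examples

**Deferred Payments:** Consider a scheduler whose state consists of the current load $x$ and a ledger $y$ of jobs already dispatched. Suppose these jobs pay out later and do not interact with later decisions. Then $Q_h^\star((x,y),a)=\tilde Q_h(x,a)+\Psi_h(y)$, so the gap does not depend on $y$. Our results apply with a pseudometric that ignores the ledger, whatever its dimension. A one-step value update cannot ignore it, since it records the consequences of each action.

**Reward Shaping:** Potential-based shaping [13] adds an arbitrary function of the state to both $Q_h^\star$ and $V_h^\star$. Our assumption is invariant under this operation.

**Nearby States with Different Values:** Let $H=2$ and $\mathcal S=\mathcal A=[0,1]$. The first action $a$ earns $(1-a)/2$ and leads to the state $\eta a$. At the second step, state $x$ earns $\min\{1,x/\eta\}$. The two gap functions are $(1-a)/2$ and $0$ for every $\eta\in(0,1]$. Any value estimate that is constant on $[0,\eta]$ ranks the first actions in reverse order.

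### 1.3 Related Work

**Nonparametric RL:** Zooming originates in bandits [3, 4]. The closest results to ours are [1, 2], and [2] points out that its clipping argument relies on Lipschitz gaps. Those papers, like [5, 6, 7], assume regularity of the values or of the model. Maran et al. [8] prove a lower bound exponential in $H$ for Lipschitz models by making $Q^\star$ exponentially steep. The gap in our hard instances is 1-Lipschitz.

**Learning Advantages:** Lemma 2.1 is the classical identity behind A-learning [10, 11]. Shi et al. [12] exploit smooth advantages offline. Randomizing between actions to remove an arbitrary baseline is used in semiparametric bandits [14, 15]. To our knowledge, no zooming bound for RL was known under a Lipschitz gap alone.

**Linear Methods:** Expected return is linear in the gaps, which suggests using a linear bandit, as in RL with trajectory feedback [16]. On $N$ cells such methods multiply the discretization error by $\sqrt N$ [17, 18]. The resulting bound is vacuous in dimension two and above.

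**Techniques:** AdaGap draws on phased elimination of cubes [19], policy certificates [20] and Monte Carlo action elimination [21, 22]. LookGap uses implicit exploration [23], and it replays past actions in the manner of V-learning [24]. Our lower bound takes the idea of geometrically shrinking values from [25]. It takes the passage between point values and restrictions of a polynomial from probabilistically checkable proofs [26].

### 1.4 Outline of Paper

Section 2 sets up the model and Section 3 gives the algorithms. Section 4 states the results, and Section 5 explains the arguments. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 MDP and Policies

The agent plays $K$ episodes of $H$ steps. At step $h$ it observes $X_h\in\mathcal S$ and plays $A_h\in\mathcal A$. An unknown kernel depending on $(h,X_h,A_h)$ then generates a reward $R_h\in[0,1]$ and the state $X_{h+1}$. The initial state may depend arbitrarily on earlier episodes. Policies may be randomized and history dependent. We write $G=\sum_hR_h$, and a superscript $k$ denotes the episode.

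### 2.2 Value Function and Bellman Equations

We assume the usual measurability conditions and that the maximum below is attained:
$$Q_h^\star(x,a)=\mathbb E[R_h+V_{h+1}^\star(X_{h+1})\mid x,a],\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0.$$
If $\pi^k$ is the policy used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(X_1^k)-V_1^{\pi^k}(X_1^k)\big).$$
Let $\Delta_h=\mathrm{gap}_h(X_h,A_h)\in[0,H]$.

**Lemma 2.1.** *Under any policy, conditionally on the history up to and including $A_h$,*
$$\mathbb E\Big[G+\sum_{j>h}\Delta_j\Big]=\sum_{j<h}R_j+Q_h^\star(X_h,A_h).$$
*In particular, the regret of an episode is the conditional expectation of $\sum_h\Delta_h$.*

*Proof.* Given the history through $A_j$, the mean of $R_j+V_{j+1}^\star(X_{j+1})$ is $V_j^\star(X_j)-\Delta_j$. Sum over $j\ge h$ and telescope. ∎

### 2.3 Metric Space and Lipschitz Assumption

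The spaces $\mathcal S$ and $\mathcal A$ carry pseudometrics $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal A}$ of diameter at most one. Each comes with nested finite partitions, whose level-$i$ cells have diameter at most $2^{-i}$. Level zero is the whole space. On cubes we use the $\ell_\infty$ metric and dyadic cells.

**Assumption 1 (Lipschitz Gap).** For a known $L$, all $h$, and all pairs $(x,a)$ and $(x',a')$,
$$|\mathrm{gap}_h(x,a)-\mathrm{gap}_h(x',a')|\le L\max\{\mathcal D_{\mathcal S}(x,x'),\mathcal D_{\mathcal A}(a,a')\}.$$

If $Q_h^\star$ and $V_h^\star$ are $L_V$-Lipschitz, this holds with $L=2L_V$. It is therefore implied by each of the two Lipschitz assumptions of [1].

### 2.4 Zooming Dimension

Set $r_i=L2^{-i}$.

**Definition 2.2.** Let $N_{h,i}$ be the number of products $C\times B$ of level-$i$ state and action cells contained in $\{\mathrm{gap}_h\le24r_i\}$. Step $h$ has *zooming dimension* at most $z_h\ge0$, with constant $c_z$, if $N_{h,i}\le c_z2^{iz_h}$ for all $i$.

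On cubes, changing the number 24 changes only $c_z$. Any bound on the zooming dimension of [1] therefore also bounds $z_h$.

## 3 Algorithm

### 3.1 AdaGap

For each step $h$, AdaGap keeps a partition of $\mathcal S$ into active cells. An active cell $C$ of level $i$ holds a list of level-$i$ action cells. Initially the only active cell is $\mathcal S$, with list $\{\mathcal A\}$.

Each action cell $B$ has a representative $a_B\in B$. The *anchor* $b$ of $C$ is the representative of the first cell on its list. The *certificate* of $C$ is the number $24r_i$. We write $u_h$ for the certificate of the active cell containing $X_h$. Define
$$\iota=\log(4HK^2/\delta),\qquad n_i=\lceil32H^4\iota/r_i^2\rceil.$$

The cell $C$ works through its list, running one *duel* for each entry $B$. A duel starts with $n=Y=W=0$.

1. **Selection Rule.** When $X_h\in C$, draw a uniform sign $\sigma_h$. Play $a_B$ if $\sigma_h=1$ and $b$ otherwise.
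2. **Update Estimates.** After the episode, set
$$n\leftarrow n+1,\qquad Y\leftarrow Y+2\sigma_hG,\qquad W\leftarrow W+\sum_{j>h}u_j.$$
3. **Stopping Rule.** If $n\ge n_i$ and $W\le nr_i/4$, end the duel and record the score $s(B)=Y/n$.
4. **Splitting Rule.** Once every entry has a score, keep those with $s(B)\ge\max_{B'}s(B')-6r_i$. Replace $C$ by its children. Each child's list consists of all children of the kept action cells.

### 3.2 LookGap

Let $|\mathcal A|=A$ with $2\le A<\infty$. Fix a window length $m\in[H]$. Fix also a partition of $\mathcal S$ into $N$ cells on which every $\mathrm{gap}_h(\cdot,a)$ varies by at most $\rho$. A *plan* assigns an action to each cell at each of $m$ consecutive steps, so there are $A^{mN}$ plans. Define
$$\iota'=\log(3H^3K^3),\qquad\Lambda=mN\log A+\iota',\qquad\beta=8H^2\sqrt{A^m\Lambda\iota'}.$$

Each pair $(h,C)$ stores a distribution $p$ over plans, a default action distribution $\mu$, and a certificate $u$. Initially $\mu$ is arbitrary and $u=H$. As before, $u_h$ is the certificate of the cell containing $X_h$.

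1. **Selection Rule.** In each episode draw a *schedule* $\mathcal T$ uniformly among the subsets of $[H]$ whose elements are at least $m$ apart. At each $h\in\mathcal T$, draw a plan from the current cell's $p$. Follow it during the *window* $h,\dots,\min\{h+m-1,H\}$. At all other steps, draw an action from the current cell's $\mu$.
2. **Update Estimates.** If $\mathcal T\ne\emptyset$, the episode *trains* only the cell visited at step $\tau=\max\mathcal T$. Put
$$U=\sum_{j\ge\tau+m}u_j,\qquad\ell=1-\frac{G+U}{H^2}\in[0,1].$$
Let $I_\pi$ indicate that plan $\pi$ prescribes the actions taken at the states seen in this last window, and let $P=\sum_\pi p(\pi)I_\pi$. Multiply $p(\pi)$ by $\exp(-\eta\ell I_\pi/(P+\eta))$ and renormalize.
3. **Epochs.** A cell groups its training episodes into epochs of lengths $1,2,4,\dots$. An epoch of length $n$ starts from uniform $p$ and uses $\eta=\sqrt{\Lambda/(A^mn)}$. At its end, $\mu$ becomes the empirical distribution of the $n$ actions $A_\tau$, and
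$$u\leftarrow\min\Big\{H,\ \frac1n\sum_{t=1}^nU_t+\frac\beta{\sqrt n}+2m\rho\Big\}.$$

Both algorithms use rewards only through the total $G$.

## 4 Main Results

### 4.1 Regret Minimization Guarantees

**Theorem 4.1.** *Under Assumption 1, with probability at least $1-\delta$, AdaGap satisfies*
$$\mathrm{Regret}(K)\le H^2\sqrt{K\iota}+24\sum_{h=1}^H97^{h-1}\min_{I\ge0}\Big\{Kr_I+\sum_{i<I}N_{h,i}\Big(r_i+\frac{32H^4\iota}{r_i}\Big)\Big\}.$$
*Consequently, up to a factor depending on $L$ and $c_z$,*
$$\mathrm{Regret}(K)\le2^{O(H)}\sum_{h=1}^H\iota^{\frac1{z_h+2}}K^{\frac{z_h+1}{z_h+2}}.$$

**Comparison to AdaQL:** The exponent is that of [1, 2], and it cannot be improved even for $H=1$ [4]. AdaGap also plays and refines only inside the near-optimal set at the current scale (Lemma B.1). This is a feature of bandit zooming that the analysis in [1] does not recover for its algorithms.

**Theorem 4.2.** *For every $m\in[H]$, LookGap satisfies*
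$$\mathbb E\,\mathrm{Regret}(K)\le(2H)^{O(\lceil H/m\rceil)}\Big(N\sqrt{A^mK\log A}\,\log(2K)+\rho K\Big).$$
*In particular, let $\mathcal S=[0,1]^d$, $H\ge2$, and suppose Assumption 1 holds. For fixed $A,d,L$, the choices $m=\lceil\sqrt{H\log H}\rceil$, $\rho=K^{-1/(2d+2)}$ and $N=\lceil L/\rho\rceil^d$ give*
$$\mathbb E\,\mathrm{Regret}(K)\le2^{O(\sqrt{H\log H})}K^{\frac{2d+1}{2d+2}}\log(2K).$$

LookGap maintains weights on all plans, so this guarantee is statistical only.

### 4.2 Lower Bounds

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1980$, $0<\epsilon\le2^{-12}$ and $\mathcal S=[0,1]^d$. Suppose that either*

*(i) $\mathcal A=[0,1]^d$ and $H\ge c_2d^{1/2}\log(1/\epsilon)$, or*

*(ii) $\mathcal A=\{0,1\}$ and $H\ge c_2d^{3/2}\log^2(1/\epsilon)$.*

*Then there is a family of MDPs that satisfy Assumption 1 with $L=1$ and share their transitions and initial state, such that for every $K\le\epsilon^{-c_1d^{5/4}}$, every algorithm has $\mathbb E\,\mathrm{Regret}(K)\ge\epsilon K$ on some member of the family.*

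**Corollary 4.4.** *Fix a sufficiently large $d$ and any $a\ge0$. Suppose that for all $H$ and $K$, some algorithm guarantees*
$$\mathbb E\,\mathrm{Regret}(K)\le\psi(H)\,K^{\frac{2d+1}{2d+2}}\log^a(2K)$$
*whenever $\mathcal S=[0,1]^d$ and the gap is 1-Lipschitz. Then $\psi(H)\ge2^{\Omega(H)}$ if $\mathcal A=[0,1]^d$, and $\psi(H)\ge2^{\Omega(\sqrt H)}$ if $\mathcal A=\{0,1\}$.*

*Proof.* Take $d$ with $c_1d^{5/4}\ge6d+6$. Let $\epsilon=2^{-s}$, where $s$ is the largest integer that $H$ permits in Theorem 4.3. Then $s=\Theta(H)$ in case (i) and $s=\Theta(\sqrt H)$ in case (ii). With $K=\epsilon^{-(6d+6)}$,
$$\psi(H)\ge\frac{\epsilon K^{1/(2d+2)}}{\log^a(2K)}=\frac{4^s}{O(s^a)}.\qquad∎$$

**Comparison to Upper Bounds:** In case (i) the ambient dimension is $2d$, so the rate in the corollary is exactly the worst-case rate of Theorem 4.1. The best horizon factor is therefore $2^{\Theta(H)}$. In case (ii) the rate is that of Theorem 4.2, and the best factor is $2^{\tilde\Theta(\sqrt H)}$.

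**Separation from Lipschitz $Q^\star$:** With a Lipschitz $Q^\star$ and a horizon polylogarithmic in $1/\epsilon$, average regret $\epsilon$ is reached after $\tilde O(\epsilon^{-(2d+2)})$ episodes [1]. With a Lipschitz gap, Theorem 4.3 makes the exponent superlinear in $d$.

### 4.3 Space and Time Complexity Guarantees

**Theorem 4.5.** *Suppose every cell has $O(1)$ children, membership tests take constant time, and $z=\max_hz_h>0$. Then AdaGap runs in time $O(HK\log K)$. On the event of Theorem 4.1 it stores $O(HK^{z/(z+2)})$ numbers and cell identifiers. The constants depend on $L$, $c_z$, $z$ and the branching factor.*

## 5 Proof Sketch

### 5.1 Duels and Certificates (Appendix B)

The random sign in a duel cancels $V_h^\star(X_h)$, however irregular that function is. By Lemma 2.1, the remaining bias comes from gaps incurred later in the episode. Certificates bound those gaps observably. A duel is prolonged only while later certificates are large, so its additional cost can be charged to them. This loses a constant factor per step.

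### 5.2 Lookahead (Appendix C)

Adding later certificates to $G$ gives an optimistic return. A cell that competes with every $m$-step plan can then certify its action using only certificates at least $m$ steps ahead. Errors compound $H/m$ times rather than $H$ times, at the cost of a variance factor $A^m$ that is paid once. Random schedules ensure that every cell whose certificate is used also gets trained.

### 5.3 Hiding a Gap (Appendix D)

The agent makes $t$ guesses about a secret polynomial, and each wrong guess has the same gap. The gap therefore does not depend on earlier guesses, which can be stored in the state at no cost in dimension.

A few correct guesses must not be detectable. We pay for them with a *ticket*, which can be cashed only by guessing correctly in the next round. The ticket records one random evaluation of each guess, so it is much shorter than the guesses. Its worth is capped, which halves the stake in each round and has almost no effect unless many guesses are correct. The next guesses concern subspaces containing the ticket's points. The old ticket can then be discarded, so descriptions do not grow.

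## 6 Conclusion

A Lipschitz gap suffices for the optimal zooming rate, and the price is a factor exponential in the horizon. Three questions remain open.

- Our lower bound needs a very large constant dimension. We do not know the horizon dependence in small dimensions.
- Corollary 4.4 concerns bounds that hold for all $K$. It does not exclude moving the horizon factor to a lower-order term as $K\to\infty$.
- With two actions, we do not know whether a subexponential horizon factor is compatible with the optimal exponent of $K$.

## Appendix A: Standard Tools

Let $(Z_k)$ be an adapted sequence, and let $\mathbb E_k$ denote expectation given the information available before $Z_k$. The sums below run over at most $n$ indices, selected by a predictable rule.

**(A1)** If $\mathbb E_ke^{Z_k}\le e^{b_k}$ with $b_k$ predictable, then $\sum(Z_k-b_k)\le\iota$ with probability at least $1-e^{-\iota}$. This is Markov's inequality for the exponential supermartingale.

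**(A2)** If each $Z_k$ lies in a fixed interval of length $b$, then $\sum(Z_k-\mathbb E_kZ_k)\le b\sqrt{n\iota/2}$ with probability at least $1-e^{-\iota}$. This follows from (A1) and Hoeffding's lemma.

**(A3)** A nonzero polynomial of total degree at most 3 over $\mathbb F_q$ vanishes at a uniformly random point with probability at most $3/q$. This is the Schwartz–Zippel lemma.

## Appendix B: Analysis of AdaGap

### B.1 Clean Event

Fix $h$ and set
$$Z_k=2\sigma_h^k\Big(G^k+\sum_{j>h}\Delta_j^k\Big)\in[-2H^2,2H^2].$$
Condition on everything up to and including $X_h^k$. This determines the duel $(C,B)$ in progress and the earlier rewards of the episode. Averaging Lemma 2.1 over the sign gives
$$\mathbb E_kZ_k=\mathrm{gap}_h(X_h^k,b)-\mathrm{gap}_h(X_h^k,a_B).$$

Apply (A2) to $\pm Z_k$ over the first $n$ visits of the duel, if any, that starts at step $h$ of episode $k_0$. Take a union bound over $(h,k_0,n)$. With probability at least $1-\delta/2$, every duel satisfies, after any number $n$ of visits,
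$$\Big|\frac1n\sum(Z_k-\mathbb E_kZ_k)\Big|\le H^2\sqrt{8\iota/n}.\tag{1}$$
We work on this event.

### B.2 Properties of the Partition

**Lemma B.1.** *Let $C$ be an active cell of level $i$ at step $h$, and let $x\in C$. Then:*

*(a) some cell on the list of $C$ contains an optimal action for $x$;*

*(b) $\mathrm{gap}_h(x,a)\le24r_i$ for every action $a$ in every listed cell.*

*In particular, $\Delta_h^k\le u_h^k$ for all $h$ and $k$.*

*Proof.* We use induction over episodes. Both claims hold at level zero, because an optimal action has gap zero and the diameter is at most one.

Suppose the claims have held during all episodes so far, and $C$ is about to split. Consider its duel for $B$. By (b), each visit satisfies $|Z_k-2\sigma_h^kG^k|\le2\sum_{j>h}u_j^k$. Hence (1) and the stopping rule give
$$\Big|s(B)-\frac1n\sum\mathbb E_kZ_k\Big|\le H^2\sqrt{8\iota/n}+\frac{2W}n\le r_i.$$
The gap varies by at most $r_i$ on a product of level-$i$ cells. So for all $x\in C$ and $a\in B$,
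$$\big|s(B)-\mathrm{gap}_h(x,b)+\mathrm{gap}_h(x,a)\big|\le3r_i.\tag{2}$$

Fix $x$, and let $B^\star$ be a listed cell containing an optimal action for $x$. By (2), $s(B^\star)\ge\mathrm{gap}_h(x,b)-3r_i$, while every score is at most $\mathrm{gap}_h(x,b)+3r_i$. Thus $B^\star$ is kept, which proves (a) for the children.

If $B$ is kept, then $s(B)\ge s(B^\star)-6r_i\ge\mathrm{gap}_h(x,b)-9r_i$. By (2), every $a\in B$ has $\mathrm{gap}_h(x,a)\le12r_i=24r_{i+1}$. This proves (b). ∎

### B.3 Proof of Theorem 4.1

Consider a level-$i$ duel, finished or not, with final counters $n\ge1$ and $W$. It had not stopped before its last visit. So either $n-1<n_i$ or $(n-1)r_i/4<W$. In both cases $n\le n_i+4W/r_i$. The certificates at its visits therefore sum to
$$24r_in\le24r_in_i+96W.$$

Each pair $(C,B)$ has at most one duel. By Lemma B.1(b), there are at most $N_{h,i}$ duels at level $i$ of step $h$. Visits at levels $i\ge I$ contribute at most $24Kr_I$ in total. Writing $S_h=\sum_ku_h^k$, we obtain
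$$S_h\le\Phi_h+96\sum_{j>h}S_j,\qquad\Phi_h=24\min_{I\ge0}\Big\{Kr_I+\sum_{i<I}N_{h,i}r_in_i\Big\}.$$
Equivalently, $\sum_{j\ge h}S_j\le\Phi_h+97\sum_{j>h}S_j$. Hence
$$\sum_{k,h}\Delta_h^k\le\sum_hS_h\le\sum_h97^{h-1}\Phi_h.$$

By Lemma 2.1 and (A2), the regret exceeds $\sum_{k,h}\Delta_h^k$ by at most $H^2\sqrt{K\iota}$, except with probability $\delta/2$. Since $r_in_i\le r_i+32H^4\iota/r_i$, the first bound follows.

The second bound is trivial if $K<\iota$. Otherwise the sum over $i<I$ is $O(H^4\iota\,2^{(I-1)(z_h+1)})$. Choose the least $I$ with $2^I\ge(K/\iota)^{1/(z_h+2)}$. ∎

### B.4 Proof of Theorem 4.5

Each finished duel leads to $O(1)$ new list entries. At level $i$ of step $h$, at most $\min\{N_{h,i},K/n_i\}$ duels finish, and $n_i\ge4^i/L^2$. Summing over $i$ gives $O(K^{z/(z+2)})$ entries per step.

A level-$i$ cell can split only if $n_i\le K$. The trees therefore have depth $O(\log K)$, which bounds the time needed to locate a state. The sums $\sum_{j>h}u_j$ are computed in one backward pass. All remaining work is $O(1)$ per visit or per list entry. ∎

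## Appendix C: Analysis of LookGap

Call the stored data *valid* if $\mathbb E_{a\sim\mu}\,\mathrm{gap}_h(x,a)\le u$ for every $(h,C)$ and every $x\in C$. For a training episode, let $\Delta^{\rm win}$ be the sum of the gaps in its last window.

**Lemma C.1.** *With probability at least $1-1/(H^2K)$, the stored data are always valid, and the first $n'$ episodes of every epoch of planned length $n$ satisfy*
$$\sum_{t\le n'}\Delta_t^{\rm win}\le\sum_{t\le n'}U_t+m\rho n'+\beta\sqrt n.\tag{3}$$

*Proof.* Fix an epoch at step $h$. Let $\pi^\star$ be the plan that plays, in each cell, an action optimal at a representative state of that cell. Its gaps are at most $\rho$. Let $\mathbb E_t$ condition on earlier episodes, the schedule, and the trajectory through $X_h$. Let $\bar\ell_t$ be the conditional mean loss if $\pi^\star$ were followed in the window.

**Step One: importance weights.** Let $\nu$ be the sum, over all fixed action sequences for the window, of the resulting laws of the rest of the episode. Its total mass is at most $A^m$. The law under plan $\pi$ has density $I_\pi$ with respect to $\nu$, and the actual law has density $P_t$. Therefore
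$$\mathbb E_t[1/P_t]\le A^m,\qquad\mathbb E_t[\ell_tI_{\pi^\star}/P_t]=\bar\ell_t.$$

**Step Two: regret against $\pi^\star$.** We follow the argument of [23]. Put $\hat\ell_t(\pi)=\ell_tI_\pi/(P_t+\eta)$ and $y_t=\eta/(P_t+\eta)$. The exponential weights inequality for nonnegative losses is
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(\pi^\star)+\frac{mN\log A}\eta+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$
Here $\langle p_t,\hat\ell_t\rangle\ge\ell_t-y_t$ and $\eta\langle p_t,\hat\ell_t^{\,2}\rangle\le y_t$.

Since $y_t\in[0,1]$, Step One gives $\mathbb E_te^{y_t}\le1+2\eta A^m$. The inequality $v/(1+v)\le\log(1+v)$, applied with $v=\eta\ell_tI_{\pi^\star}/P_t$, gives $\mathbb E_te^{\eta\hat\ell_t(\pi^\star)}\le1+\eta\bar\ell_t$. Two applications of (A1) show that, except with probability $2e^{-\iota'}$,
$$\sum_{t\le n'}(\ell_t-\bar\ell_t)\le\frac\Lambda\eta+3\eta A^mn+\frac32\iota'=4\sqrt{A^mn\Lambda}+\frac32\iota'.\tag{4}$$

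**Step Three: returns.** Let $M_t=\sum_{j<h}R_j+V_h^\star(X_h)$. By Lemma 2.1, $\mathbb E_t[G_t+\Delta_t^{\rm win}]\le M_t$. By (A2), except with probability $e^{-\iota'}$,
$$\sum_{t\le n'}(G_t+\Delta_t^{\rm win})\le\sum_{t\le n'}M_t+H^2\sqrt{2n\iota'}.\tag{5}$$
Take a union bound over the step, the epoch's first episode, and $n'$. Then (4) and (5) hold everywhere, except with probability $3HK^2e^{-\iota'}=1/(H^2K)$.

**Step Four: induction.** The initial data are valid. Suppose they have been valid so far. Under $\pi^\star$, the window then costs at most $m\rho$, and the expected gaps after it sum to at most the expectation of $U_t$. Lemma 2.1 gives
$$H^2(1-\bar\ell_t)\ge M_t-m\rho.$$
Also $H^2(1-\ell_t)=G_t+U_t$. Combining these two facts with (4) and (5) proves (3), because the error terms total at most $\beta\sqrt n$.

At the end of the epoch, every $x\in C$ satisfies
$$\mathbb E_{a\sim\mu}\,\mathrm{gap}_h(x,a)\le\rho+\frac1n\sum_t\Delta_t^{\rm win}.$$
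By (3), and since gaps are at most $H$, the new certificate is valid. ∎

**Proof of Theorem 4.2.** Let $J=\lceil H/m\rceil$. The number $F$ of schedules is at most $(H+1)^J$. Define
$$S_h=\mathbb E\sum_k\mathbf 1[\tau^k=h]\,u_h^k,\qquad\bar U_h=\mathbb E\sum_k\mathbf 1[\tau^k=h]\,U^k,\qquad\Phi=9\beta\sqrt{NK}+4m\rho K.$$

*Certificates.* A certificate computed from an epoch of length $n$ is in force for at most $2n$ training visits. If a cell has $n_C$ training visits, the square roots of its planned epoch lengths sum to at most $4\sqrt{n_C}$. Its first visit contributes $H\le\beta$. Since $\sum_C\sqrt{n_C}\le\sqrt{NK}$, we get $S_h\le2\bar U_h+\Phi$.

Suppose $\max\mathcal T=h$ and $j\ge h+m$. Then $\mathcal T\cup\{j\}$ is an equally likely schedule, and it gives $X_j$ the same conditional law. This map on schedules is injective, so $\bar U_h\le\sum_{j\ge h+m}S_j$. Backward induction now gives
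$$S_h\le(2H+1)^J\Phi,\qquad\bar U_h\le H(2H+1)^J\Phi.$$

*Regret.* Consider a schedule in which $h$ does not belong to a window opened before $h$. The schedule $(\mathcal T\cap[h-1])\cup\{h\}$ trains step $h$ and gives $X_h$ the same conditional law. If $h\in\mathcal T$, it also gives the whole window the same law. At most $F$ schedules have the same image.

By Lemma C.1, default actions at step $h$ therefore have total expected gap at most $FS_h+1$. Windows opened at $h$ have total expected gap at most $F(\bar U_h+\Phi+1)$. The terms equal to one cover the failure event.

Summing over $h$ and using Lemma 2.1 gives expected regret at most $(2H)^{O(J)}\Phi$. Finally, $\Lambda\le3mN\iota'\log A$, which yields the stated form. ∎

## Appendix D: Lower Bound

We first build a finite MDP with signed rewards and then embed it in the cube.

### D.1 Parameters and Tickets

Let $t$ be the largest multiple of 4 such that $3tD\le d$, where $D=\binom{2t+3}3$. Since $d\ge1980$, we have $t\ge4$ and $D\ge165$. Moreover $D=\Theta(t^3)$ and $d=\Theta(t^4)$.

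Let $q$ be the largest power of two not exceeding $\epsilon^{-d/(4D)}$. Since $d/D\ge12$ and $\epsilon\le2^{-12}$,
$$2^{28}\le\epsilon^{-d/(5D)}\le q\le\epsilon^{-d/(4D)}.\tag{6}$$

The family is indexed by a polynomial $f$ of total degree at most 3 on $\mathbb F_q^{t(t+1)}$. We draw $f$ uniformly at random.

A *ticket* is a tuple $\theta=((y_1,s_1),\dots,(y_t,s_t))$ with $y_j\in\mathbb F_q^{t(t+1)}$ and $s_j\in\mathbb F_q\cup\{\bot\}$. Its *worth* is
$$w_f(\theta)=\min\Big\{1,\ \frac4t\,\#\{j:f(y_j)=s_j\}\Big\}.$$
There is also a special initial ticket, whose worth is 1 for every polynomial. The number of tickets is at most $q^{t^3+t^2+2t}\le q^D$.

For each ticket fix a decomposition, with bases,
$$\mathbb F_q^{t(t+1)}=E_0\oplus E_1\oplus\dots\oplus E_t$$
into subspaces of dimension $t$, where $E_0$ contains all the points $y_j$. Put $\Gamma_j=E_0\oplus E_j$.

A *guess* $g_j$ is a polynomial of degree at most 3 on $\Gamma_j$. It has $D$ coefficients, and it is *correct* if $g_j=f|_{\Gamma_j}$. Because $\Gamma_j$ contains the ticket's points, $w_{g_j}(\theta)$ is defined. It equals $w_f(\theta)$ when $g_j$ is correct. A *batch* $(g_1,\dots,g_t)$ is *lucky* if more than $t/4$ of its guesses are correct.

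**Lemma D.1.** *For a fixed ticket, any fixed batch is lucky with probability at most $q^{-tD/9}$.*

*Proof.* In coordinates adapted to the decomposition, the coefficients of $f$ are still independent and uniform. The restriction $f|_{\Gamma_j}$ has $D-\binom{t+3}3\ge D/2$ monomials involving a coordinate of $E_j$. These sets of monomials are disjoint for different $j$. Any specified $t/4$ guesses are thus all correct with probability at most $q^{-tD/8}$. A union bound gives $2^tq^{-tD/8}\le q^{-tD/9}$. ∎

### D.2 The Finite MDP

There are $M=1+\log_2q$ *rounds*. Round $i$ has stake $\alpha_i=2\epsilon\cdot2^{-(i-1)}$. The episode starts in round 1 with the special ticket.

In each round the agent enters a batch for the current ticket $\theta$. In case (i) an action is a whole guess. In case (ii) an action is one of the $D\log_2q$ bits of a guess. The state records the ticket and everything entered in the current round. For a completed batch define
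$$\phi=w_f(\theta)\cdot\frac{\#\{j:g_j\text{ is correct}\}}t.$$

A round may be followed by a *settlement* with a prize $\Pi\ge0$. There the agent enters one more batch for the same ticket. It receives $\Pi$ if all $t$ new guesses are correct, and then moves to an absorbing state with zero reward. A settlement state records the ticket, the old batch, and the entries of the new batch so far.

After round $M$, the agent goes to a settlement with prize $\alpha_M\phi$.

After a round $i<M$, a new ticket $\theta'$ is drawn as follows, independently for each $j$. The point $y_j'$ is uniform in $\Gamma_j$. The symbol $s_j'$ equals $g_j(y_j')$ with probability $w_{g_j}(\theta)$, and equals $\bot$ otherwise. Define
$$\xi=\tfrac14\,\mathbb E_{\theta'}w_f(\theta')-\phi,\qquad\Pi=2\alpha_i\min\big\{3/q,\ (3/q-\xi)_+\big\}.$$
The action completing the batch earns $-\alpha_i\xi-\Pi/2$. With probability $1/2$ the agent starts round $i+1$ with ticket $\theta'$. Otherwise it goes to a settlement with prize $\Pi$.

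All other rewards are zero. The transitions do not depend on $f$. Since $\xi\in[-1,1/4]$, the reward ending round $i$ lies in $[-\alpha_i,\alpha_i]$. Every prize is at most $12\epsilon/q$.

**Lemma D.2.** *If the batch in a round $i<M$ is not lucky, the reward ending that round is $-3\alpha_i/q$.*

*Proof.* Count the indices with $f(y_j')=s_j'$. Let $n_1$ be the count among correct guesses and $n_2$ the count among the others. Then $n_1\le t/4$ and $\mathbb En_1=t\phi$. By (A3), $\mathbb En_2\le3t/q$. Since $4n_1/t\le1$,
$$\frac{4n_1}t\le w_f(\theta')\le\frac{4(n_1+n_2)}t.$$
Taking expectations gives $0\le\xi\le3/q$. Hence $\Pi=2\alpha_i(3/q-\xi)$, and the claim follows. ∎

The *label* of a round state consists of its ticket and the entered prefix of the current guess. This prefix is empty in case (i). The label omits all completed guesses. The label of a settlement state is the state itself.

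**Lemma D.3.** *The optimal value at the start of round $i$ is $\alpha_iw_f(\theta)$. For fixed $f$ and step $h$, the gap depends only on the label and the action. At each step there are at most $q^{2D}$ round labels, with gaps at most $2\epsilon$. There are at most $q^{3tD}$ settlement labels, with gaps at most $12\epsilon/q$.*

*Proof.* A settlement state has optimal value $\Pi$ if all new entries so far are correct, and zero otherwise. Its gaps are therefore at most $\Pi$.

We treat the rounds by backward induction. The action completing a batch has optimal $Q$-value $\alpha_i\phi$. For $i=M$ this is immediate. For $i<M$ the value is
$$-\alpha_i\xi-\frac\Pi2+\frac\Pi2+\frac12\cdot\frac{\alpha_i}2\,\mathbb Ew_f(\theta')=\alpha_i\phi.$$
So within a round, the optimal value is $\alpha_iw_f(\theta)/t$ times the number of the $t$ guesses in which no error has yet been made. At the start it equals $\alpha_iw_f(\theta)$. The gap of an action is
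$$\frac{\alpha_iw_f(\theta)}t\cdot\mathbf 1[\text{the current prefix is correct}]\cdot\mathbf 1[\text{the new entry is wrong}].$$
The step determines the round and the position within the batch. This expression is therefore a function of the label and the action.

Finally, there are at most $q^D\cdot q^D$ round labels and at most $q^{D+2tD}\le q^{3tD}$ settlement labels. ∎

An episode contains at most $M+1\le2\log_2q$ batches, and (6) gives $\log_2q=O(t\log(1/\epsilon))$. In case (i) it lasts at most
$$(M+1)\,t=O\big(d^{1/2}\log(1/\epsilon)\big)$$
steps. In case (ii) it lasts at most
$$(M+1)\,tD\log_2q=O\big(d^{3/2}\log^2(1/\epsilon)\big)$$
steps. Any further steps are spent in the absorbing state.

### D.3 Embedding in the Cube

**States.** For $s\le1/4$, half of $[0,1]^d$ contains at least $(4s)^{-d}$ cubes of side $s$ with disjoint interiors. At each step, give every round label a cube of side $16\epsilon$ in one half. Give every settlement label a cube of side $96\epsilon/q$ in the other half. There is enough room, because
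$$(64\epsilon)^{-d}\ge\epsilon^{-d/2}\ge q^{2D},\qquad\Big(\frac q{384\epsilon}\Big)^d\ge q^d\ge q^{3tD}.$$

On an assigned cube of side $s$, define
$$\lambda(x)=\min\{1,\ 4\,\mathrm{dist}(x,\text{boundary of the cube})/s\},$$
and set $\lambda=0$ elsewhere. Place the finitely many states carrying a label at distinct points of its cube where $\lambda=1$. Transitions lead to these points, or to a point with $\lambda=0$ representing the absorbing state.

Every other point $x$ of the cube imitates one fixed state with that label with probability $\lambda(x)$. Otherwise it is absorbed with zero reward, as are all points outside the cubes. Consequently
$$\mathrm{gap}_h(x,a)=\lambda(x)\,\mathrm{gap}_h(\text{label},a).$$
By Lemma D.3, this is $\frac12$-Lipschitz in $x$ on each cube. It vanishes on the boundaries and outside the cubes, so it is $\frac12$-Lipschitz on $[0,1]^d$. In case (ii) the two actions are at distance one and gaps are at most $2\epsilon$, so Assumption 1 holds with $L=1$.

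**Actions in case (i).** Give each of the $q^D$ guesses its own cube of side $16\epsilon$ in $\mathcal A$, and define $\lambda(a)$ as above. An action in the cube of $g$ submits $g$ with probability $\lambda(a)$, and submits the zero polynomial otherwise. Actions outside the cubes submit the zero polynomial.

Optimal values are unchanged. On the cube of $g$, the gap is
$$\lambda(a)\,\mathrm{gap}_h(x,g)+(1-\lambda(a))\,\mathrm{gap}_h(x,0).$$
This is $\frac12$-Lipschitz in $a$ by the same argument, and it remains $\frac12$-Lipschitz in $x$. Assumption 1 again holds with $L=1$.

The embedding does not depend on $f$.

### D.4 Proof of Theorem 4.3

Consider a reference MDP with the same transitions. It pays $-3\alpha_i/q$ at the end of each round $i<M$ and zero elsewhere, so it does not depend on $f$.

Run the algorithm in the reference MDP and in the true MDP with the same randomness. By Lemma D.2, and because a settlement pays only on a lucky batch, the two runs agree until a lucky batch is completed.

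The tickets and batches of the reference run are independent of $f$. Let $K\le q^{tD/10}$. By Lemma D.1, the probability that some batch is lucky is at most
$$K(M+1)\,q^{-tD/9}\le\frac{M+1}q\le\frac16.$$

If no batch is lucky, every episode has total reward at most zero. In any case, an episode earns at most $\sum_i\alpha_i+12\epsilon/q\le6\epsilon$. The optimal value is $2\epsilon$ by Lemma D.3. Averaging over $f$,
$$\mathbb E\,\mathrm{Regret}(K)\ge2\epsilon K-\frac16\cdot6\epsilon K=\epsilon K,$$
so the same bound holds for some $f$.

By (6), this applies to every $K\le\epsilon^{-td/50}$, and $td/50=\Theta(d^{5/4})$. Finally, add $1/2$ to the reward at every state and step. The rewards then lie in $[0,1]$, and the gaps and the regret are unchanged. ∎
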